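# Variational composition of a monotone law with the gradient: a sharp exponent for maximality on arbitrary domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone mapping on $\mathbb R^N$, $N\ge2$, with $0\in T(0)$, and let $\Omega$ be a bounded open set. The variational composition realizes $-\operatorname{div}T(\nabla u)$ as a monotone operator on $W_0^{1,p}(\Omega)$, which is known to be maximal when $T$ is a subdifferential. We show that it is maximal for all $T$ and all $\Omega$ if and only if $p>N$. For each $1<p\le N$, maximality fails for a smooth $T$ on a perforated cube. If $2\le p\le N$, this $T$ can exceed Leray–Lions growth by an arbitrarily slowly increasing factor. The obstruction is geometric. For $p=N$, maximality holds for all $T$ if the components of $\mathbb R^N\setminus\Omega$ have diameters bounded away from zero. For every $p>1$, it holds if $\Omega$ has the segment property, $T$ is everywhere defined and $T(\xi)\cdot\xi/|\xi|^p\to\infty$.

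*Keywords:* Maximal monotone operator; Variational composition; Yosida regularization; Perforated domain; Capacity

## 1. Introduction

In what follows, $\Omega\subset\mathbb R^N$ is a nonempty bounded open set, $N\ge2$ and $1<p<\infty$. We put $X=W_0^{1,p}(\Omega)$, with norm $\|\nabla u\|_p$, and $U=L^p(\Omega;\mathbb R^N)$, with duality mapping $J_U$. A *law* is a maximal monotone mapping $T:\mathbb R^N\rightrightarrows\mathbb R^N$ with $0\in T(0)$. Its pointwise extension $\mathcal L_p[T]:U\rightrightarrows U^*$ has the Yosida regularization $\mathcal L_p[T]_\lambda=(\mathcal L_p[T]^{-1}+\lambda J_U^{-1})^{-1}$. The *variational composition* of $\nabla:X\to U$ and $\mathcal L_p[T]$ is the monotone mapping

$$\mathcal C_v=\operatorname*{g-liminf}_{\lambda\searrow0}\ \mathcal C_\lambda,\qquad \mathcal C_\lambda=\nabla^*\mathcal L_p[T]_\lambda\nabla .$$

Thus $u^*\in\mathcal C_v(u)$ means that for every $\lambda_n\searrow0$ there are $u_n\to u$ with $\mathcal C_{\lambda_n}u_n\to u^*$, both strongly.

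This construction is due to Pennanen, Revalski and Théra [14], who extended the variational sum of [3]. They proved that it gives a maximal monotone operator when the closure of the pointwise composition is maximal [14, Theorem 3.1], and when the outer mapping is a subdifferential [14, Theorem 4.1]. Their application to elliptic equations needs no regularity of the open set. In particular, $\mathcal C_v$ is maximal on every $\Omega$ if $T$ is a subdifferential, however fast it grows. We ask whether this independence of the domain survives when $T$ has no potential.

The answer is that **$\mathcal C_v$ is maximal for every law and every $\Omega$ if and only if $p>N$** (Corollary 4.1). In particular, maximality can fail on $H_0^1(\Omega)$, the space used in [14], in every dimension $N\ge2$. The law in the counterexample is smooth and independent of $x$. The cause is that a constant skew-symmetric matrix does not affect the differential expression, while its Yosida regularization dissipates energy. We build a law with increasingly large skew parts, and a domain with holes that stop the solution at some values of $\lambda$ and are negligible at others.

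Regular domains behave differently. For $p=N$, every law gives a maximal operator if the components of $\mathbb R^N\setminus\Omega$ have diameters bounded away from zero (Theorem 3.1). For any $p$, the same conclusion holds on domains with the segment property, provided the law is everywhere defined and $T(\xi)\cdot\xi/|\xi|^p\to\infty$ (Theorem 5.1). The law in the counterexample satisfies these two conditions.

Later abstract work shows that variational compositions are representable [9], and that graphical limits of maximal monotone operators need not be maximal [1]. Neither result decides our question. The existence theory for $-\operatorname{div}T(\nabla u)\ni f$ covers $p$-growth [6,13], Orlicz growth [2,10] and $(p,q)$-growth [8]. These theories bound the flux $T(\xi)$ from above, which our positive results do not. Unbounded skew-symmetric coefficients depending on $x$ are known to cause nonuniqueness [16,18].

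We use several earlier ideas. Our holes are arranged as in Cioranescu and Murat [7]. That zero boundary values on a rough set depend on the Sobolev exponent is studied in [11]. The positive results use Kruzhkov's doubling of variables [12]. Section 5 also adapts Carrillo's separate treatment of positive and negative parts at the boundary [5], and a truncation argument of Boccardo and Murat [4].

Section 2 reduces maximality to the convergence of regularized solutions. Section 3 treats $p\ge N$, Section 4 contains the counterexample, and Section 5 treats domains with the segment property.

## 2. Preliminaries

Functions on $\Omega$ are extended by zero. We write $[z]_E$ for the mean of $z$ over $E$, and set $p'=p/(p-1)$, $V(\xi)=|\xi|^{p-2}\xi$ and $\Delta_pu=\operatorname{div}V(\nabla u)$.

Recall that the domain of a law has convex closure with the same interior, and that the law is bounded on compact subsets of this interior [15, Chapter 12]. Recall also that a monotone mapping is maximal if its sum with an everywhere defined strictly monotone mapping is onto. This applies to $\mathcal L_p[T]$, because $V(\xi)+T(\xi)\ni g$ has a solution that depends continuously on $g$ and satisfies $|\xi|^{p-1}\le|g|$.

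The sum of $-\Delta_p$ and a maximal monotone mapping whose graph contains $(0,0)$ is onto, by Browder's theorem [17]. Hence for $f\in X^*$ the equation

$$-\Delta_pu+\mathcal C_\lambda u=f$$

has a unique solution $u_\lambda=u_\lambda(f)$.

**Lemma 2.1.** *The following are equivalent:*

(a) *$\mathcal C_v$ is maximal monotone;*

(b) *$u_\lambda(f)$ converges strongly as $\lambda\searrow0$ for every $f\in X^*$;*

(c) *$u_\lambda(f)$ converges strongly for all $f$ in a dense subset of $X^*$.*

**Proof.** We have $\|u_\lambda(f)\|^{p-1}\le\|f\|$, and $-\Delta_p$ is uniformly monotone on bounded sets. So the maps $f\mapsto u_\lambda(f)$ are equicontinuous, and (b) is equivalent to (c). If $u_\lambda(f)\to u$, then $f+\Delta_pu\in\mathcal C_v(u)$. Conversely, this inclusion and equicontinuity give $u_\lambda(f)\to u$. Thus (b) says that $-\Delta_p+\mathcal C_v$ is onto, which is equivalent to (a). $\square$

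Put $\sigma_\lambda=\mathcal L_p[T]_\lambda(\nabla u_\lambda)$ and $e_\lambda=\lambda J_U^{-1}\sigma_\lambda$. Then $e_\lambda(x)$ is a positive multiple of $\sigma_\lambda(x)$, and

$$\nabla u_\lambda=\zeta_\lambda+e_\lambda,\qquad\sigma_\lambda\in T(\zeta_\lambda)\quad\text{a.e. in }\mathbb R^N,$$

$$\int\big(V(\nabla u_\lambda)+\sigma_\lambda\big)\cdot\nabla w=\langle w,f\rangle\qquad\forall w\in X.\tag{1}$$

Both $\sigma_\lambda\cdot\zeta_\lambda$ and $\sigma_\lambda\cdot e_\lambda$ are nonnegative. In particular, $\sigma_\lambda=0$ a.e. where $\nabla u_\lambda=0$. Taking $w=u_\lambda$ gives

$$\|\nabla u_\lambda\|_p^p+\int\sigma_\lambda\cdot\zeta_\lambda+\lambda\|\sigma_\lambda\|_{p'}^2=\langle u_\lambda,f\rangle\le\|f\|^{p'},\qquad\|e_\lambda\|_p=\lambda\|\sigma_\lambda\|_{p'}.\tag{2}$$

Hence $\|e_\lambda\|_p=O(\lambda^{1/2})$.

Finally, suppose that a monotone mapping $T$ has nonempty values bounded by $M$ on $\{|\xi|\le R\}$. Comparison with the point $R\sigma/|\sigma|$ gives

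$$R|\sigma|\le\sigma\cdot\zeta+M(|\zeta|+R)\qquad\text{whenever }\sigma\in T(\zeta).\tag{3}$$

## 3. Maximality for arbitrary laws

In this section the law may be set-valued and may impose constraints on the gradient.

**Theorem 3.1.** *Assume that either $p>N$, or $p=N$ and the diameters of the components of $\mathbb R^N\setminus\Omega$ are bounded away from zero. Then $\mathcal C_v$ is maximal monotone for every law $T$.*

**Proof.** The hypotheses enter through the inequality $p\ge2$ and the property

$$\lim_{\varepsilon\to0}\ \sup_{x\in\partial\Omega}\,[\,|u|\,]_{B(x,\varepsilon)}=0\qquad\forall u\in X.\tag{4}$$

For $p>N$, this follows from Morrey's embedding. For $p=N$, every sufficiently small sphere $S_r$ centred at $x\in\partial\Omega$ meets $\mathbb R^N\setminus\Omega$. Morrey's inequality on the sphere gives $\max_{S_r}|u|^N\le Cr\int_{S_r}|\nabla u|^N$ for $u\in C_c^\infty(\Omega)$. By integration and density, $[\,|u|^N]_{B(x,\varepsilon)}\le C\int_{B(x,\varepsilon)}|\nabla u|^N$ for $u\in X$. This implies (4).

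We verify Lemma 2.1(c) for $f\in L^\infty(\Omega)$. If $0\notin\operatorname{int}\operatorname{dom}T$, then $\operatorname{dom}T$ lies in a half-space $\{\xi\cdot a\le0\}$ with $a\ne0$. Every weak cluster point $u$ of $u_\lambda$ then satisfies $\nabla u\cdot a\le0$, so $u=0$. By (2), $u_\lambda\to0$ strongly. We may therefore assume $0\in\operatorname{int}\operatorname{dom}T$, in which case $\sigma_\lambda$ is bounded in $L^1$ by (2) and (3).

Put $q_\lambda=V(\nabla u_\lambda)+\sigma_\lambda$. Testing (1) with the truncation of $u_\lambda$ at height $\delta$ gives

$$0\le\delta^{-1}\int_{\{|u_\lambda|<\delta\}}q_\lambda\cdot\nabla u_\lambda\le\|f\|_1.$$

Now test with $\varphi\min(|u_\lambda|/\delta,1)$, where $\varphi\in C_c^1(\mathbb R^N)$, and let $\delta\to0$. Since $q_\lambda=0$ a.e. on $\{u_\lambda=0\}$, we get $|\int q_\lambda\cdot\nabla\varphi|\le2\|f\|_1\|\varphi\|_\infty$. Consequently there is a signed measure $\nu_\lambda$ on $\partial\Omega$ with

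$$\int q_\lambda\cdot\nabla\varphi=\int f\varphi+\int\varphi\,d\nu_\lambda,\qquad\|\nu_\lambda\|\le3\|f\|_1.\tag{5}$$

Consider two sequences of parameters tending to zero, along which the solutions $u_n$ and $u_n'$ converge weakly to $u$ and $u'$. Quantities belonging to the second sequence carry a prime. Let $\varrho_\varepsilon$ be a standard even mollifier, and put

$$I_n=\iint\varrho_\varepsilon(x-y)\,(q_n(x)-q_n'(y))\cdot(\nabla u_n(x)-\nabla u_n'(y))\,dx\,dy.$$

Expand the product and use (1) and (5). Since $\varrho_\varepsilon*u_n\to\varrho_\varepsilon*u$ uniformly, and likewise for $u_n'$,

$$\limsup_nI_n\le\int f\,\big(u+u'-\varrho_\varepsilon*(u+u')\big)+3\|f\|_1\Big(\max_{\partial\Omega}|\varrho_\varepsilon*u|+\max_{\partial\Omega}|\varrho_\varepsilon*u'|\Big).$$

By (4), the right side tends to zero with $\varepsilon$.

On the other hand, monotonicity of $T$ gives

$$(\sigma_n(x)-\sigma_n'(y))\cdot(\nabla u_n(x)-\nabla u_n'(y))\ge-|\sigma_n(x)||e_n'(y)|-|\sigma_n'(y)||e_n(x)|.$$

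The double integral of the right side tends to zero. Using $(V(\xi)-V(\xi'))\cdot(\xi-\xi')\ge2^{2-p}|\xi-\xi'|^p$ and Jensen's inequality, we obtain

$$2^{2-p}\|\nabla u_n-\varrho_\varepsilon*\nabla u_n'\|_p^p\le I_n+o(1).$$

Here $\varrho_\varepsilon*\nabla u_n'\to\varrho_\varepsilon*\nabla u'$ in $L^p$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $u_n\to u'$ strongly. Since the two sequences were arbitrary, $u_\lambda$ converges strongly. $\square$

## 4. Failure of maximality on a perforated cube

Throughout this section $1<p\le N$. The letters $c$ and $C$ denote positive constants depending only on $N$ and $p$. We put $\theta=\min(1,p-1)$ and $S\xi=(-\xi_2,\xi_1,0,\dots,0)$.

**Theorem 4.1.** *Let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. There are a bounded connected open set $\Omega$ and a $C^\infty$ law $T:\mathbb R^N\to\mathbb R^N$ with*

$$|T(\xi)|\le\omega(|\xi|)\,|\xi|^{\max(p-1,1)},\qquad\lim_{|\xi|\to\infty}\frac{T(\xi)\cdot\xi}{|\xi|^p}=\infty,$$

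*for which $\mathcal C_v$ is not maximal monotone. In fact, $u_\lambda(f)$ has no weak limit when $f$ is the characteristic function of $[0,1]^N\cap\Omega$.*

We will need two lemmas. The first provides the building blocks of the law. Their skew part is large at all large gradients, but on certain balls it is linear up to an error of ordinary size.

**Lemma 4.1.** *Let $b\ge2$ and $\rho=b^{l_0}$ with $l_0\in\mathbb N$. There is a smooth monotone field $T_{b,\rho}(\xi)=k(|\xi|)\xi+s(|\xi|)S\xi$ that vanishes for $|\xi|\le\rho$, with $k,s\ge0$ and $s$ nondecreasing, and has the following properties.*

(a) *For $t\ge4\rho$, we have $k(t)\ge t^{p-2}$ and $s(t)\ge c\,b^\theta t^{p-2}$.*

(b) *If $R\ge1$ is an integer power of $b$, there is a number $\bar s$ such that $|T_{b,\rho}(\xi)-\bar sS\xi|\le CR^{p-1}$ for $|\xi|\le R$. For arbitrary $R\ge1$, this holds with the bound $C(bR)^{p-1}$.*

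(c) *We have $|T_{b,\rho}(\xi)|\le C_b|\xi|^{\max(p-1,1)}$, with $C_b$ independent of $\rho$.*

**Proof.** Fix smooth nondecreasing functions $\gamma,\gamma_1:[0,\infty)\to[0,1]$. We require $\gamma=0$ on $[0,1]$, $\gamma'>0$ on $(1,4)$ and $\gamma=1$ on $[4,\infty)$, while $\gamma_1=0$ on $[0,2]$ and $\gamma_1=1$ on $[3,\infty)$. Put

$$\Theta(\xi)=A\gamma(|\xi|)\frac{\xi}{|\xi|}+\gamma_1(|\xi|)S\xi.$$

The Jacobian of the first term is symmetric and positive semidefinite, and it is positive definite for $2\le|\xi|\le3$. The Jacobian of the second term is skew-symmetric outside this annulus. Hence $\Theta$ is monotone for a fixed large $A$. Moreover, $\Theta=0$ on the unit ball, $|\Theta(\xi)-S\xi|\le C$ and $|\Theta(\xi)|\le C|\xi|$.

Define

$$T_{b,\rho}(\xi)=\gamma(|\xi|/\rho)V(\xi)+\sum_l b^{(l+1)(p-1)}\Theta(\xi/b^l).$$

The sum runs over all $l\ge l_0$ if $p>2$, and consists of the single term $l=l_0$ if $p\le2$. It is locally finite, and every term is monotone.

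The bound for $k$ in (a) comes from the first term. If $p\le2$ and $t\ge4\rho$, then $s(t)=b^{p-1}\rho^{p-2}\ge b^{p-1}t^{p-2}$. If $p>2$ and $4b^l\le t<4b^{l+1}$ with $l\ge l_0$, then $s(t)\ge b\cdot b^{(l+1)(p-2)}\ge4^{2-p}b\,t^{p-2}$.

For (b), let $R=b^i$. The terms with $l\ge i$ vanish for $|\xi|\le R$. Each remaining term of the sum differs from a multiple of $S\xi$ by at most $Cb^{(l+1)(p-1)}$, and these errors add up to at most $CR^{p-1}$. For general $R$, round up to a power of $b$.

For (c), the $l$th term vanishes unless $b^l<|\xi|$, and it is bounded by $Cb^{p-1}b^{l(p-2)}|\xi|$. Summation gives the claim. $\square$

A *cubical set* is a finite union of pairwise disjoint closed cubes of equal size, with sides parallel to the axes. The next lemma replaces such a set by one of small capacity. Its last inequality shows that the new set becomes more effective when $\partial_1z$ is better controlled than the other derivatives.

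**Lemma 4.2.** *Let $E$ be cubical, $\alpha,\delta\in(0,1)$, $b\ge2$ and $m\ge1$. There is a cubical set $E'\subset\operatorname{int}E$ with the following properties.*

(a) *There are finitely many Lipschitz functions $\psi_l$ with compact support in $\operatorname{int}E$, indexed by integers $l$ with $b^l\ge1/\delta$, and disjoint sets $A_l\subset E$, such that*

$$\sum_l\psi_l=1\ \text{ on }E',\qquad|\nabla\psi_l|\le b^l\mathbf 1_{A_l},\qquad\sum_lb^{lp}|A_l|\le C\alpha^p.$$

(b) *There is a function $F\ge0$ with $\|F\|_1\le\delta$ and $\|F\|_{p'}\le C\alpha^{-1}m^{-1/p}\log b$ such that, for all $z\in W^{1,1}(\mathbb R^N)$,*

$$\big|[z]_E-[z]_{E'}\big|\le\int F\,\big(m|\partial_1z|+|\nabla z|\big)+\delta\|\nabla z\|_1.$$

**Proof.** Divide each cube of $E$ into $n^N$ equal cells. Let $M$ be the total number of cells, $d$ their side and $x_P$ the centre of the cell $P$. We choose integers $l_1$ and $L$ as follows.

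If $p<N$, take $L=1$ and $l_1$ large, and let $n$ be the least integer for which $Mb^{-l_1(N-p)}\ge\alpha^p$. Then also $Mb^{-l_1(N-p)}\le2^N\alpha^p$.

If $p=N$, take $n$ large, let $l_1$ be the least integer with $b^{-l_1}\le d/8$, and put $L=\lceil(M\alpha^{-N})^{1/(N-1)}\rceil$.

Set $r_l=b^{-l}/L$ for $l_1\le l<l_1+L$, and let $r$ be the smallest of these radii. In both cases, $d$, $b^{-l_1}$ and $r_{l_1}/d$ can be made as small as we wish. When $p=N$, we also have $1+\log(d/r)\le CL\log b$.

Let $E'$ be the union of the cubes $\{|x-x_P|_\infty\le r\}$. On each cell define

$$\psi_l(x)=L^{-1}\min\big\{1,\ (2-|x-x_P|_\infty/r_l)^+\big\},$$

and let $A_l$ be the union of the shells $\{r_l<|x-x_P|_\infty<2r_l\}$. These sets are disjoint because $b\ge2$. The sum $\sum b^{lp}|A_l|$ is at most $CMr^{N-p}$ if $p<N$, and at most $CML^{1-N}$ if $p=N$. This proves (a).

For (b), work in one cell with centre $0$. Put

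$$\|x\|_m=\max(|x_1|/m,|x_2|,\dots,|x_N|),\qquad P_t=\{\|x\|_m\le t\},\qquad D=d/(2m).$$

We may assume $r<D$. Poincaré's inequality gives

$$|[z]_P-[z]_{P_D}|\le Cm^{N-1}d\,[\,|\nabla z|\,]_P.$$

Next, $|\frac{d}{dt}[z]_{P_t}|\le C[\,m|\partial_1z|+|\nabla z|\,]_{P_t}$, which we integrate from $r$ to $D$. Finally, integration along lines in the first direction gives

$$\big|[z]_{P_r}-[z]_{\{|x|_\infty\le r\}}\big|\le(2r)^{1-N}\int_{P_r}|\partial_1z|.$$

Add these estimates and average over the cells. For small $d$, we obtain the required inequality with

$$F(x)=\frac{C}{Mm}\max(r,\|x-x_P\|_m)^{1-N}\quad\text{on each }x_P+P_D,$$

and $F=0$ elsewhere. Direct integration gives $\|F\|_1\le Cd$ and

$$\|F\|_{p'}\le\begin{cases}C(Mm\,r^{N-p})^{-1/p}&\text{if }p<N,\\ C(Mm)^{-1/N}(L\log b)^{(N-1)/N}&\text{if }p=N.\end{cases}$$

The choices of $n$ and $L$ give the stated bound. $\square$

**Proof of Theorem 4.1.** Fix a small $\varepsilon\in(0,1)$, and put $\varepsilon_j=2^{-j}\varepsilon$. No constant below depends on $\varepsilon$.

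*Step 1: the construction.* Start with $E_0=[0,1]^N$ and $\mu_0=1$. At stage $j\ge1$, first choose

$$\alpha_j=\varepsilon_j\mu_{j-1}^{1/2},\qquad K_j\ge(\varepsilon_j\alpha_j)^{-p}+\sum_{i<j}K_ib_i^{p-1},\qquad\beta_j=\varepsilon_jK_j^{-1/p}.$$

Note that $\beta_j\le\alpha_j$. Then choose $b_j\ge2$ so large that $m_j=b_j^{\theta/p}$ satisfies

$$m_j^{-1/p}\log b_j\le\varepsilon_j^2.\tag{6}$$

Let $\rho_j\ge j+1$ be a power of $b_j$ with $\omega(\rho_j)\ge2^jK_jC_{b_j}$. We also require $\rho_j$ to exceed all the numbers $b_i^l$ that bound the gradients of the functions $\psi_{i,l}$ constructed at earlier stages. Put

$$T_j=K_jT_{b_j,\rho_j},\qquad\delta_j=\varepsilon_j/(4m_j\rho_j).$$

Divide $E_{j-1}$ into small equal cells, and place two disjoint closed cubes of a quarter of the side in the interior of each cell. This gives disjoint cubical sets $E_j^1,E_j^2\subset E_{j-1}$. By Poincaré's inequality, for small enough cells,

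$$\big|[z]_{E_{j-1}}-[z]_{E_j^i}\big|\le\varepsilon_j\|\nabla z\|_1,\qquad i=1,2.\tag{7}$$

We now apply Lemma 4.2 twice, both times with $\delta=\delta_j$.

- For $E_j^1$, with $(\alpha,b,m)=(\beta_j,b_j,m_j)$, it gives a set of holes $H_j$ and functions $\psi_{j,l}$, with sets $A_{j,l}$ and sum $\psi_j$.
- For $E_j^2$, with $(\alpha,b,m)=(\alpha_j,2,1)$, it gives the next set $E_j$. We denote the sum of the corresponding functions by $\chi_j$.

Thus $\|\nabla\psi_j\|_p\le C\beta_j$ and $\|\nabla\chi_j\|_p\le C\alpha_j$. By Lemma 4.1(b) and the choice of $K_j$, for each $\psi_{j,l}$ there is a number $s_{j,l}$ such that

$$|(T_1+\dots+T_j)(\xi)-s_{j,l}S\xi|\le CK_jb_j^{l(p-1)}\qquad\text{for }|\xi|\le b_j^l.\tag{8}$$

End the stage by choosing $0<\mu_j\le1/j$ with

$$\mu_j^{1/2}\sum_{i\le j}\sum_l|s_{i,l}|\,\|\nabla\psi_{i,l}\|_{p'}\le\varepsilon.\tag{9}$$

Let $Q=(-1,2)^N$, and define

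$$T=\sum_jT_j,\qquad\Omega=\bigcup_n\Omega_n,\qquad\Omega_n=Q\setminus(H_1\cup\dots\cup H_n\cup E_n).$$

The sets $\Omega_n$ are open, connected and increasing, and $\Omega$ is disjoint from every $H_j$. The series for $T$ is locally finite, so $T$ is a smooth law. Its upper bound follows from Lemma 4.1(c) and the choice of $\rho_j$. By Lemma 4.1(a),

$$T(\xi)\cdot\xi\ge K_j|\xi|^p\quad\text{if }|\xi|\ge4\rho_j,\qquad|T(\xi)|\ge cK_jb_j^\theta|\xi_1|^{p-1}\quad\text{if }|\xi_1|\ge4\rho_j.\tag{10}$$

For the second inequality we used $\xi\perp S\xi$, $|S\xi|\ge|\xi_1|$ and the monotonicity of $s$. The first inequality gives the asserted coercivity, since $K_j\to\infty$.

Put $\mathcal E(\lambda)=\langle u_\lambda,f\rangle=[u_\lambda]_{E_0}$. By (2) and Poincaré's inequality on $Q$,

$$\|\nabla u_\lambda\|_p^p+\int\sigma_\lambda\cdot\zeta_\lambda\le\mathcal E(\lambda)\le C,\qquad\|\sigma_\lambda\|_{p'}\le C\lambda^{-1/2},\qquad\|e_\lambda\|_p\le C\lambda^{1/2}.\tag{11}$$

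In the next two steps we omit the index $\lambda$.

*Step 2: parameters at which the holes stop the solution.* Take $\lambda=\lambda_n=t_n^2$, where

$$t_n=(K_nb_n^\theta)^{-1/p}=K_n^{-1/p}/m_n.$$

For $j\le n$, we have $t_n\le K_j^{-1/p}$. The first inequality in (10), together with (11), therefore gives

$$\|(|\nabla u|-4\rho_j)^+\|_p\le CK_j^{-1/p}.\tag{12}$$

The second inequality in (10) gives

$$\big\|\zeta_1\mathbf 1_{\{|\zeta_1|\ge4\rho_n\}}\big\|_p^{p-1}\le Ct_n^p\|\sigma\|_{p'}\le Ct_n^{p-1}.$$

Since $\|e\|_p\le Ct_n$, it follows that

$$m_n\|(|\partial_1u|-4\rho_n)^+\|_p\le CK_n^{-1/p}.\tag{13}$$

For $j<n$, Lemma 4.2(b), (7) and (12) yield

$$\big|[u]_{E_{j-1}}-[u]_{E_j}\big|\le C\big(\varepsilon_j+\rho_j\delta_j+K_j^{-1/p}/\alpha_j\big)\le C\varepsilon_j.$$

Using also (13) and (6), we get

$$\big|[u]_{E_{n-1}}-[u]_{H_n}\big|\le C\Big(\varepsilon_n+m_n\rho_n\delta_n+\frac{K_n^{-1/p}\log b_n}{\beta_nm_n^{1/p}}\Big)\le C\varepsilon_n.$$

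But $u=0$ on $H_n$. Adding these estimates gives

$$\mathcal E(\lambda_n)\le C\varepsilon\qquad\forall n.\tag{14}$$

*Step 3: parameters at which the holes are negligible.* Take $\lambda=\mu_n$. Fix $w_0\in C_c^\infty(Q)$ equal to $1$ on $E_0$, and put

$$w=w_0-\psi_1-\dots-\psi_{n+1}-\chi_{n+1}.$$

The subtracted functions have disjoint supports in $E_0$. Thus $w$ is Lipschitz and vanishes outside $\Omega_{n+1}$, so $w\in X$. Moreover $\|\nabla(w-w_0)\|_p\le C\varepsilon$, and hence

$$\langle w,f\rangle\ge1-C\varepsilon,\qquad\Big|\int V(\nabla u)\cdot\nabla w\Big|\le C\mathcal E(\mu_n)^{1/p'}.$$

It remains to estimate $\int\sigma\cdot\nabla w$. Since $T$ vanishes on the unit ball, (3) gives $|\sigma|\le\sigma\cdot\zeta$. Therefore $|\int\sigma\cdot\nabla w_0|\le C\mathcal E(\mu_n)$. By (11) and the choice of $\alpha_{n+1}$,

$$\Big|\int\sigma\cdot\nabla(\psi_{n+1}+\chi_{n+1})\Big|\le C\mu_n^{-1/2}\alpha_{n+1}\le C\varepsilon.$$

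Now consider $\psi_{j,l}$ with $j\le n$, and write $R=b_j^l$. We have $R\ge4\rho_j$, and the fields $T_i$ with $i>j$ vanish on $\{|\xi|\le R\}$. Apply (3) to the monotone field $T-s_{j,l}S$, using (8). This gives

$$R\,|\sigma-s_{j,l}S\zeta|\le\sigma\cdot\zeta+CK_jR^{p-1}(|\zeta|+R)\le C(\sigma\cdot\zeta+K_jR^p),$$

where the last step uses (10) when $|\zeta|\ge R$. Since $S$ is constant and skew-symmetric, $\int S\nabla u\cdot\nabla\psi_{j,l}=0$. Recalling that $\nabla u=\zeta+e$, we obtain

$$\Big|\int\sigma\cdot\nabla\psi_{j,l}\Big|\le C\int_{A_{j,l}}\big(\sigma\cdot\zeta+K_jb_j^{lp}\big)+|s_{j,l}|\,\|e\|_p\|\nabla\psi_{j,l}\|_{p'}.$$

The sets $A_{j,l}$ are pairwise disjoint. By Lemma 4.2(a), (9) and (11), the sum of these bounds is at most

$$C\Big(\mathcal E(\mu_n)+\sum_jK_j\beta_j^p+\varepsilon\Big)\le C\big(\mathcal E(\mu_n)+\varepsilon\big).$$

Inserting all the estimates in (1) gives

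$$1\le C\big(\mathcal E(\mu_n)^{1/p'}+\mathcal E(\mu_n)+\varepsilon\big).$$

For small $\varepsilon$, it follows that $\mathcal E(\mu_n)\ge c$ for all $n$. Decreasing $\varepsilon$ if necessary, (14) gives $\mathcal E(\lambda_n)\le c/2$. Both sequences of parameters tend to zero, so $u_\lambda(f)$ has no weak limit. By Lemma 2.1, $\mathcal C_v$ is not maximal. $\square$

Theorems 3.1 and 4.1 together answer the question of the introduction.

**Corollary 4.1.** *Let $N\ge2$ and $1<p<\infty$. The variational composition on $W_0^{1,p}(\Omega)$ is maximal monotone for every law and every bounded open $\Omega\subset\mathbb R^N$ if and only if $p>N$.*

For $p\ge2$, the growth bound in Theorem 4.1 is optimal. Indeed, if $T$ is everywhere defined and $|T(\xi)|\le C(1+|\xi|^{p-1})$, then $\mathcal L_p[T]$ is everywhere defined. In that case $\mathcal C_v$ is maximal on every $\Omega$, by [14, Corollary 3.1] and the qualification condition stated after it.

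## 5. Domains with the segment property

We now show that the failure above is caused by the domain also when $p<N$. Recall that $\Omega$ has the *segment property* if every point of $\overline\Omega$ has a neighbourhood $O$ and a vector $z$ such that $(\overline\Omega\cap O)+tz\subset\Omega$ for $0<t<1$. Lipschitz domains have this property. We consider laws satisfying

$$\operatorname{dom}T=\mathbb R^N,\qquad\lim_{|\xi|\to\infty}\ \inf_{\eta\in T(\xi)}\frac{\eta\cdot\xi}{|\xi|^p}=\infty.\tag{15}$$

Define $G:X\rightrightarrows X^*$ as follows. We have $u^*\in G(u)$ if there is $\sigma\in L^1(\Omega;\mathbb R^N)$ with $\sigma\in T(\nabla u)$ a.e., $\sigma\cdot\nabla u\in L^1(\Omega)$, and

$$\mathcal D_u(\beta,\varphi):=\langle\beta(u)\varphi,u^*\rangle-\int\sigma\cdot\nabla(\beta(u)\varphi)\ge0.\tag{16}$$

Here $\varphi\in C_c^\infty(\mathbb R^N)$ is any nonnegative function, $\beta\in C^1(\mathbb R)$ is any nondecreasing function with $\beta$ and $\beta'$ bounded, and either $\beta(0)=0$ or $\operatorname{supp}\varphi\subset\Omega$. We use the notation $\mathcal D_u$ also when $\beta$ is not monotone. Taking $\beta=\pm1$ in (16) shows that $u^*=-\operatorname{div}\sigma$ in $\Omega$.

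**Lemma 5.1.** *Assume (15), and let $f\in X^*$. Every sequence $\lambda_n\searrow0$ has a subsequence along which $u_{\lambda_n}(f)$ converges strongly to some $u$ with $f+\Delta_pu\in G(u)$.*

**Proof.** Write $n$ for the index $\lambda_n$. By (2) and (3), with $R$ arbitrarily large, the fields $\sigma_n$ are equi-integrable. Passing to a subsequence, we have $u_n\to u$ weakly in $X$ and a.e., and $\sigma_n\to\sigma$ weakly in $L^1$. Monotonicity gives

$$(\sigma_n-\eta)\cdot(\nabla u_n-\xi)\ge-|\eta||e_n|\qquad\text{for }\eta\in T(\xi).\tag{17}$$

By the Lusin theorem for Sobolev functions, there is a Lipschitz function $w$, compactly supported in $\Omega$, that equals $u$ outside a set of arbitrarily small measure. Let $\eta(x)$ be the element of least norm in $T(\nabla w(x))$. It is bounded and measurable. Test (1) with the truncation $z_n$ of $u_n-w$ at height $\delta$. By (17),

$$\int_{\{|u_n-w|<\delta\}}(V(\nabla u_n)-V(\nabla w))\cdot\nabla(u_n-w)\le\langle z_n,f\rangle-\int(V(\nabla w)+\eta)\cdot\nabla z_n+\int|\eta||e_n|.$$

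The right side tends to zero as $n\to\infty$ and then $\delta\to0$. Hence $\nabla u_n\to\nabla u$ in measure on $\{u=w\}$, and therefore on $\Omega$. By (2) and (15), the functions $|\zeta_n|^p$ are equi-integrable. Since $e_n\to0$ in $L^p$, Vitali's theorem gives $u_n\to u$ in $X$.

Pass to a further subsequence with $\nabla u_n\to\nabla u$ a.e. By Egorov's theorem, $\Omega$ is exhausted, up to a null set, by sets on which $u$ and $\nabla u$ are bounded and $u_n$ and $\nabla u_n$ converge uniformly. Integrate (17) over their measurable subsets and pass to the limit. Maximality of $T$ gives $\sigma\in T(\nabla u)$ a.e.

Because $\sigma_n\cdot\nabla u_n\ge0$, the same sets show that $\sigma\cdot\nabla u\in L^1$ and that

$$\int\beta'(u)\varphi\,\sigma\cdot\nabla u\le\liminf_n\int\beta'(u_n)\varphi\,\sigma_n\cdot\nabla u_n.$$

When (1) is tested with $\beta(u_n)\varphi$, all the other terms converge. This proves (16) with $u^*=f+\Delta_pu$. $\square$

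**Lemma 5.2.** *If $\Omega$ has the segment property, then $G$ is monotone.*

**Proof.** Let $u^*\in G(u)$ and $v^*\in G(v)$, with fields $\sigma$ and $\tau$.

*Step 1: doubling of variables.* Call a smooth function $\Psi(s,t)$ *admissible* if its first and second derivatives are bounded, $\Psi_{st}\le0$ and $\nabla\Psi(0,0)=0$. With derivatives evaluated at $(u(x),v(y))$, put

$$\begin{aligned}W(x,y)={}&(\Psi_{ss}+\Psi_{st})\,\sigma(x)\cdot\nabla u(x)+(\Psi_{tt}+\Psi_{st})\,\tau(y)\cdot\nabla v(y)\\&-\Psi_{st}\,(\sigma(x)-\tau(y))\cdot(\nabla u(x)-\nabla v(y)).\end{aligned}$$

The first two terms are dominated by integrable functions of one variable, and the last is nonnegative. For $0\le\varphi\in C_c^\infty(\mathbb R^N)$, with derivatives evaluated at $(u(x),v(x))$, define

$$\mathcal R(\Psi,\varphi)=\langle\varphi\Psi_s,u^*\rangle+\langle\varphi\Psi_t,v^*\rangle-\int(\Psi_s\sigma+\Psi_t\tau)\cdot\nabla\varphi-\int\varphi(x)W(x,x)\,dx.$$

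This quantity lies in $[-\infty,\infty)$ and is additive in each argument.

Let $\varrho_n$ be smooth probability densities whose supports shrink to $\{0\}$, and put $k_n(x,y)=\varphi(x)\varrho_n(y-x)$. Whenever the terms are defined, set

$$\mathcal R_n=\int\mathcal D_u\big(\Psi_s(\cdot,v(y)),k_n(\cdot,y)\big)\,dy+\int\mathcal D_v\big(\Psi_t(u(x),\cdot),k_n(x,\cdot)\big)\,dx.$$

Use the identity $\nabla_xk_n+\nabla_yk_n=\nabla\varphi(x)\varrho_n(y-x)$, and integrate by parts in $y$ in the first term and in $x$ in the second. The mixed products $\sigma(x)\cdot\nabla v(y)$ and $\tau(y)\cdot\nabla u(x)$ are integrable on $\mathbb R^{2N}$. We obtain

$$\mathcal R_n=\langle w_n,u^*\rangle+\langle w_n',v^*\rangle-\iint(\Psi_s\sigma(x)+\Psi_t\tau(y))\cdot\nabla\varphi(x)\,\varrho_n(y-x)-\iint k_nW,$$

where $w_n=\int\Psi_sk_n\,dy$ and $w_n'=\int\Psi_tk_n\,dx$. By continuity of translations, $w_n\to\varphi\Psi_s(u,v)$ and $w_n'\to\varphi\Psi_t(u,v)$ in $X$. Continuity of translations in $L^1$ and Fatou's lemma then give

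$$\mathcal R(\Psi,\varphi)\ge\limsup_n\mathcal R_n.\tag{18}$$

In particular, (16) shows that

$$\mathcal R(\Psi,\varphi)\ge0\quad\text{if }\Psi\text{ is convex in each variable and }\operatorname{supp}\varphi\subset\Omega.\tag{19}$$

*Step 2: an estimate up to the boundary.* Suppose that an admissible $\Psi$ is convex in $s$ and vanishes near the line $\{s=0\}$. Suppose also that $\Psi_t(s,\cdot)+\gamma$ is nondecreasing for every $s$, where $\gamma$ is a smooth nondecreasing function with $\gamma$ and $\gamma'$ bounded and $\gamma(0)=0$. The distribution $\mathcal D_v(\gamma,\cdot)$ is nonnegative and compactly supported, so it is a finite measure $\mu$. We claim that

$$\mathcal R(\Psi,\varphi)\ge-\int_\Omega\varphi\,d\mu\qquad\text{for all }0\le\varphi\in C_c^\infty(\mathbb R^N).\tag{20}$$

By a partition of unity and the segment property, we may assume that the densities can be chosen with $(\overline\Omega\cap\operatorname{supp}\varphi)+\operatorname{supp}\varrho_n\subset\Omega$. The first integrand in $\mathcal R_n$ is nonnegative by (16), because $\Psi_s(0,\cdot)=0$. The second vanishes for $x\notin\Omega$, because $\Psi_t(0,\cdot)=0$. For $x\in\Omega$, the function $k_n(x,\cdot)$ is supported in $\Omega$. By (16), the second integrand is then at least $-\int_\Omega k_n(x,y)\,d\mu(y)$. Now (18) gives (20). The same estimate holds with the roles of the variables exchanged.

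*Step 3: conclusion.* Let $0\le h\in C_c^\infty(0,\infty)$, and put $\Phi(r)=\int(r-a)^+h(a)\,da$. Choose a smooth probability density $\kappa$ with compact support in $(-\min\operatorname{supp}h,0)$. Then $\pi(a,b)=h(a-b)\kappa(b)$ has compact support in $\{a>0>b\}$. Define

$$\Psi^1(s,t)=\iint\big((s-a)^+-(t-b)^+\big)^+\pi(a,b)\,da\,db,$$

$$\Psi^2(s,t)=\iint\big((b-t)^+-(a-s)^+\big)^+\pi(a,b)\,da\,db.$$

The two integrands add up to $(s-t-a+b)^+\pi(a,b)$. Hence $\Psi:=\Psi^1+\Psi^2=\Phi(s-t)$.

The identity $(x^+-y^+)^+=\max(x,y,0)-y^+$ shows that $\Psi^1$ satisfies the hypotheses of Step 2, with $\gamma(t)=-\iint_{\{b>t\}}\pi$. In the same way, $\Psi^2$ satisfies them with the variables exchanged. Let $\mu_1$ and $\mu_2$ be the corresponding measures.

Take $\chi\in C_c^\infty(\mathbb R^N;[0,1])$ equal to $1$ near $\overline\Omega$, and $\varphi\in C_c^\infty(\Omega;[0,1])$. By (19) and (20),

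$$\mathcal R(\Psi,\chi)=\mathcal R(\Psi,\varphi)+\mathcal R(\Psi^1,\chi-\varphi)+\mathcal R(\Psi^2,\chi-\varphi)\ge-\int_\Omega(1-\varphi)\,d(\mu_1+\mu_2).$$

Letting $\varphi$ increase to $1$ on $\Omega$ gives $\mathcal R(\Psi,\chi)\ge0$, that is,

$$\langle\Phi'(u-v),u^*-v^*\rangle\ge\int h(u-v)\,(\sigma-\tau)\cdot\nabla(u-v)\ge0.$$

As $h$ increases to $\mathbf 1_{(0,\infty)}$, we get $\langle(u-v)^+,u^*-v^*\rangle\ge0$. Exchange $u$ and $v$ and add the two inequalities. $\square$

**Theorem 5.1.** *Let $1<p<\infty$, let $\Omega$ have the segment property, and let $T$ be a law satisfying (15). Then $\mathcal C_v$ is maximal monotone and equals $G$.*

**Proof.** By Lemma 5.2, the inclusion $f+\Delta_pu\in G(u)$ has at most one solution. Lemma 5.1 therefore shows that $u_\lambda(f)$ converges strongly to it, and $\mathcal C_v$ is maximal by Lemma 2.1. If $u^*\in\mathcal C_v(u)$, then $u=\lim u_\lambda(u^*-\Delta_pu)$, so $u^*\in G(u)$. Since $G$ is monotone, maximality gives $\mathcal C_v=G$. $\square$

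The law of Theorem 4.1 satisfies (15). Its variational composition is thus maximal on every domain with the segment property. On the perforated cube, Lemma 5.1 still applies, and subsequences of $u_{\lambda_n}$ and $u_{\mu_n}$ converge strongly to two different solutions of $f+\Delta_pu\in G(u)$. Maximality is lost there through nonuniqueness of the limit, although compactness holds. We do not know whether (15) can be omitted from Theorem 5.1 when $p<N$.
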